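# Locks Can Break Async-RED, and One Stale Block Repairs It

Claude

*Autonomous unpublished manuscript*

## Abstract

Async-RED solves imaging inverse problems by letting several cores update the blocks of an image with a nonexpansive denoiser. Blocks are protected by local locks, so a core that waits for its block sees a newer image than a core that does not. We ask whether this affects convergence, and answer the question in a model of locking with i.i.d. uniform blocks and consistent reads. With two blocks and delays of at most one, there is a single five-pixel problem on which every constant stepsize fails almost surely. With $b\ge2$ blocks and collision probability $p$, the optimal worst-case squared residual after $t\ge b$ batch updates, over nonincreasing stepsizes in the usual range, has order $b/t+(pb/t)^{2/3}$. No other non-anticipating dependence of bounded delays on blocks gives a worse exponent. Finally, if a waiting core uses the *previous* version of its own block, the rate $O(b/t)$ returns, with a stepsize that does not depend on the delay.

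## 1 Introduction

Estimating an image $x\in\mathbb R^n$ from incomplete and noisy measurements requires prior information. Regularization by denoising (RED) [2] supplies it through an image denoiser. For large images, Sun, Liu, Sun, Wohlberg and Kamilov [1] introduced Async-RED, in which cores update random blocks without synchronizing. They proved an $O(1/t)$ bound on the squared residual for nonexpansive denoisers. No objective function is assumed, which matters because practical denoisers have nonsymmetric Jacobians [3].

The memory protocol in [1, Supplement A] has two ingredients. A *local lock* makes a core wait while its block is being written. A *dual memory* keeps the old copy of that block available to readers. The image that a core reads therefore depends on the block it has drawn, whereas the proof in [1] takes the block to be uniform conditionally on the image that was read. The discrepancy looks harmless, since waiting only makes information fresher. This leads to our question.

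> *Does Async-RED still converge when a core that waits for a lock uses the update it has waited for?*

We show that in general it does not, whatever the constant stepsize (Theorem 1). We then determine the cost of locking up to absolute constants. With the best stepsizes the rate drops from $1/t$ to $t^{-2/3}$, and the dependence on a condition number $\kappa$ rises from $\kappa$ to $\kappa^{3/2}$ (Theorems 2 and 3). The exponent $2/3$ is attained under every bounded, non-anticipating, block-dependent delay (Theorem 4). The remedy is to give the waiting core the old copy of its own block. This restores the $O(1/t)$ rate with no extra denoiser calls and removes the delay from the stepsize condition (Theorem 5).

## 2 Background

**Regularization by denoising.** Given a data-fidelity term $g$, a denoiser $\mathsf D$ and $\tau>0$, RED seeks a zero of
$$\mathsf G=\nabla g+\tau(\mathsf I-\mathsf D).$$
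Suppose that $g$ is convex with $L$-Lipschitz gradient and that $\mathsf D$ is nonexpansive. With $M=L+2\tau$, it is shown in [1, Lemma 1], following [4], that
$$\langle \mathsf G(x)-\mathsf G(y),x-y\rangle\ge M^{-1}\|\mathsf G(x)-\mathsf G(y)\|^2. \tag{1}$$
In particular, $\mathsf G$ is $M$-Lipschitz.

**Async-RED.** Split $\mathbb R^n$ into $b$ blocks, with orthogonal projections $\mathsf P_1,\dots,\mathsf P_b$. The batch variant, Async-RED-BG, is
$$x^{k+1}=x^k-\gamma u^k,\qquad u^k=\mathsf P_{i_k}\mathsf G(\tilde x^k),\qquad \tilde x^k=x^{k-\Delta_k},\qquad \Delta_k\le\lambda. \tag{2}$$
The stochastic variant, Async-RED-SG, replaces $\mathsf G$ by a minibatch estimate $\widehat{\mathsf G}$. When $i_k$ is independent of the past and of $\Delta_k$, the bound in [1] holds for $\gamma\le1/((1+2\lambda)M)$.

**Asynchronous parallel optimization.** For nonexpansive operators, (2) is an instance of ARock [5]. Its analyses allow inconsistent reads, unbounded delays [6] and, for pseudo-contractions, near-linear speedup on $o(b)$ cores [7]. They take the read to be independent of the block. T. Sun, Hannah and Yin [8] showed experimentally that this independence fails, and proved constant-stepsize convergence without it for *gradients*; see also [9]. Our results show that their conclusion does not extend to nonexpansive operators. Other methods obtain tolerance to delays by changing the update [10] or by adding a central projection step [11]. We know of no earlier convergence or divergence theorem for (2) with block-dependent delays under (1) alone.

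**Other related work.** Classical partial asynchronism assumes that each processor knows its own variable exactly [12, Chapter 7]. Here that property causes the divergence. A related effect is known in consensus, where delaying a node's own state together with those of its neighbors preserves the average [13]. Our upper bounds borrow virtual iterates from [14, 15] and the indexing of updates by read time from [16]. A perturbation term cubic in the stepsize already appears in Chow, Wu and Yin [17], who obtain the rate $o(t^{-1/2})$ for serial cyclic updates.

## 3 Async-RED with Locks

We use an idealized pipeline with $\lambda+1$ cores, where $\lambda\ge1$. Update $k$ is issued when $x^{k-\lambda}$ is in memory, and updates are written in the order of issue. Let
$$\pi(k)=\max\{j<k:\ i_j=i_k\}$$
be the previous update of the same block. Set $\pi(k)=-1$ if there is none, and set $x^{-1}=x^0$. Update $k$ has to wait if update $\pi(k)$ is still in progress. For i.i.d. uniform blocks, the *collision probability* is
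$$p=1-q^\lambda,\qquad q=1-1/b.$$
It has order $\min\{1,\lambda/b\}$. We also allow $\lambda=\infty$, in which case $p=1$.

### 3.1 Async-RED using the New Copy

A waiting core reads the image as soon as the lock is released:
$$\tilde x^k=x^{\max\{\pi(k)+1,\ k-\lambda\}}. \tag{N}$$
Reads are consistent, delays are at most $\lambda$, and the active block of $\tilde x^k$ is always current.

For $\lambda=1$, the rule says that $\Delta_k=0$ if $i_k=i_{k-1}$, and $\Delta_k=1$ otherwise. This is what the write lock and dual memory of [1] produce when each update begins while the preceding one is being written.

### 3.2 Async-RED using the Old Copy

A waiting core reads at the same moment, but takes its own block from the copy saved before the write it waited for:
$$\tilde x^k=x^{\sigma(k)},\qquad \sigma(k)=\max\{\pi(k),\ k-\lambda\}. \tag{O}$$
Reads are again consistent, and delays are again at most $\lambda$.

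For $\lambda=\infty$, both rules describe a simple system exactly. Let each block have its own core, with i.i.d. exponential computing times and instantaneous memory access. The order of the writes is then i.i.d. uniform. Each core repeats one of the following loops, which differ only in the order of two lines.

| Step | Rule (N) | Rule (O) |
|---|---|---|
| 1 | $u\leftarrow\mathsf P_i\mathsf G(\tilde x)$ | $u\leftarrow\mathsf P_i\mathsf G(\tilde x)$ |
| 2 | write $x\leftarrow x-\gamma u$ | read $\tilde x\leftarrow x$ |
| 3 | read $\tilde x\leftarrow x$ | write $x\leftarrow x-\gamma u$ |

## 4 Convergence Analysis

The following assumptions hold throughout.

**Assumption 1.** There is $x^*\in\operatorname{zer}(\mathsf G)$ with $\|x^0-x^*\|\le R_0$.

**Assumption 2.** The function $g$ is convex with $L$-Lipschitz gradient, and $\mathsf D$ is nonexpansive.

**Assumption 3.** The blocks $i_k$ are i.i.d. uniform. In Async-RED-SG, the minibatches are independent of each other and of the blocks. For minibatch size $w$, they satisfy $\mathbb E\widehat{\mathsf G}(x)=\mathsf G(x)$ and $\mathbb E\|\widehat{\mathsf G}(x)-\mathsf G(x)\|^2\le\nu^2/w$.

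We say that the problem has *condition number* $\kappa$ if $\langle\mathsf G(x),x-x^*\rangle\ge(M/\kappa)\|x-x^*\|^2$ for all $x$. This is assumed only where stated. All our counterexamples have a least-squares $g$ and a unique solution.

**Theorem 1.** *Run Async-RED-BG under rule (N) with $b=2$ and $\lambda=1$.*

*(a) There are a problem in $\mathbb R^5$ and a starting point such that, for every constant $\gamma>0$, almost surely neither $x^k\to x^*$ nor $\mathsf G(x^k)\to0$.*

*(b) For every $\gamma>0$, there are a problem in $\mathbb R^5$ with a linear denoiser and a starting point such that $\|\mathsf G(x^k)\|$ grows exponentially almost surely.*

By [1], the same problems are solved with small stepsizes if all reads are fresh, or if all reads have delay one. It is the mixture selected by the lock that fails. Independence of block and read is thus a necessary hypothesis in the theorems of [1], in addition to the four assumptions listed there.

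The next two theorems measure the cost of locking.

**Theorem 2.** *Run Async-RED-BG under rule (N), with $1\le\lambda\le\infty$.*

*(a) For $t\ge1$ and $\gamma M=\min\{1/16,\ (b/(32p^2t))^{1/3}\}$,*
$$\frac1t\sum_{k<t}\mathbb E\|\mathsf G(x^k)\|^2\le\Big[32\,\frac bt+7\Big(\frac{pb}{t}\Big)^{2/3}\Big]M^2R_0^2 .$$

*(b) If the problem has condition number $\kappa$ and $\gamma M=\min\{1/16,\ 1/(4p\sqrt\kappa)\}$, then*
$$\sum_{k\ge0}\mathbb E\|x^k-x^*\|^2\le b\,(32\kappa+8p\kappa^{3/2})R_0^2 .$$

**Theorem 3.** *Let $b\ge2$, $1\le\lambda\le\infty$ and $M,R_0>0$. Run Async-RED-BG under rule (N) with deterministic stepsizes $2/M\ge\gamma_0\ge\gamma_1\ge\dots>0$.*

*(a) For every $t\ge b$, there is a problem with a linear denoiser such that, for all these stepsize sequences,*
$$\min_{k\le t}\mathbb E\|\mathsf G(x^k)\|^2\ge10^{-5}\Big[\frac bt+\Big(\frac{pb}{t}\Big)^{2/3}\Big]M^2R_0^2 .$$

*(b) For every $\kappa\ge10^4$, there is a problem with a linear denoiser and condition number $\kappa$ such that, for all these sequences,*
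$$\sum_{k\ge0}\mathbb E\|x^k-x^*\|^2\ge c_0\,b\,(\kappa+p\kappa^{3/2})R_0^2,$$
*where $c_0>0$ is an absolute constant. On this problem, $\|\mathbb Ex^k-x^*\|$ grows exponentially for every constant stepsize with $1100/(p\sqrt\kappa)\le\gamma M\le2$.*

The bounds match in $t$, $b$, $\lambda$ and $\kappa$. For $\lambda\le b$, the summed error has order $b\kappa+\lambda\kappa^{3/2}$. Additional cores therefore leave its order unchanged only up to about $b/\sqrt\kappa$ cores.

**Remark 1.** Some restriction on the stepsizes is needed in Theorem 3. For finite $\lambda$, discarding all but one of every $\lambda+1$ updates makes the method serial.

No other dependence on the block gives a worse exponent than a lock does.

**Theorem 4.** *Run Async-RED-BG with arbitrary delays $0\le\Delta_k\le\min\{\lambda,k\}$, where $1\le\lambda<\infty$. Assume only that each $i_k$ is independent of $x^k$. For $t\ge1$ and $\gamma M=\min\{1/(8\lambda),\ (b/(12\lambda^2t))^{1/3}\}$,*
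$$\frac1t\sum_{k<t}\mathbb E\|\mathsf G(x^k)\|^2\le\Big[16\,\frac{\lambda b}{t}+5\Big(\frac{\lambda b}{t}\Big)^{2/3}\Big]M^2R_0^2 .$$

The hypothesis allows $\Delta_k$ to depend in any way on $i_k$ and on the past. Our last result concerns the old copy.

**Theorem 5.** *Use rule (O), with $1\le\lambda\le\infty$ and $0<\gamma<2/(3M)$. For every $t\ge1$, Async-RED-SG satisfies*
$$\frac1t\sum_{k<t}\mathbb E\|\mathsf G(x^k)\|^2\le\frac{1}{2-3\gamma M}\Big[\frac{bMR_0^2}{\gamma t}+\Big(3+\frac{2b}{t}\Big)\frac{\gamma M\nu^2}{w}\Big].$$
*Async-RED-BG satisfies the same bound with $\nu=0$, and its iterates converge almost surely to a zero of $\mathsf G$. If the problem has condition number $\kappa$, then Async-RED-BG with $\gamma=1/(3M)$ satisfies $\sum_k\mathbb E\|x^k-x^*\|^2\le3b\kappa R_0^2$.*

With $\gamma=1/(3M)$, the batch bound is $3bM^2R_0^2/t$. The bound of [1] for block-independent delays, at its largest stepsize, is at least $2(1+2\lambda)bM^2R_0^2/t$. Its noise term carries a factor $1+\lambda$, which is also absent here.

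**Remark 2.** The constant $2/3$ cannot be increased. Take $b=1$, $g=0$ and $M=1$. Let $\mathsf G$ be multiplication by $\epsilon=\omega^2+\mathrm i\omega\sqrt{1-\omega^2}$ on $\mathbb C=\mathbb R^2$. The characteristic equation of rule (O) is $z^2-z+\gamma\epsilon=0$. One root satisfies $|z|^2=1+\gamma(3\gamma-2)\omega^2+O(\omega^3)$, which exceeds one for $\gamma>2/3$ and small $\omega$.

The proofs are given in the supplement.

## 5 Worst-Case Examples

One family gives Theorems 1 and 3. Each block contains two pixels, viewed as a complex number $x_i$. Block 1 also contains one real pixel $x_\circ$. Write $\bar x=b^{-1}\sum_ix_i$ and $\alpha=(1+\mathrm i)/20$, and define
$$\mathsf G(x)_i=\alpha(x_i-\bar x)+\psi(\bar x),\qquad \mathsf G(x)_\circ=x_\circ,\qquad \psi(z)=(6\omega^2-\mathrm i\omega)z. \tag{3}$$
In the *linear example*, $\omega\in(0,1/200]$ is a constant. In the *nonlinear example*, $\psi(0)=0$ and
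$$\omega=\omega(|z|)=\frac{1}{4000+\max\{0,\log(1/|z|)\}} .$$

This is a RED operator with $L=1/2$ and $\tau=1/4$, so that $M=1$. The data-fidelity term and the denoiser are
$$g(x)=\tfrac1{80}\sum_i|x_i-\bar x|^2+\tfrac14x_\circ^2,$$
$$\mathsf D(x)_i=(0.9-0.2\,\mathrm i)(x_i-\bar x)+\bar x-4\psi(\bar x),\qquad \mathsf D(x)_\circ=-x_\circ .$$

**Lemma 1.** *In both examples, $\mathsf D$ is nonexpansive, $\operatorname{zer}(\mathsf G)=\{0\}$, and the Jacobian $J$ of $\psi$ has norm at most $\sqrt2\,\omega$ wherever it exists.*

*Proof.* We have $0\le r\omega'(r)\le\omega^2$. Hence $J$ differs from multiplication by $6\omega^2-\mathrm i\omega$ by an operator of norm at most $2\omega^2$. It follows that
$$\langle Jv,v\rangle\ge4\omega^2|v|^2,\qquad |Jv|\le(\omega+8\omega^2)|v|\le\sqrt2\,\omega|v|.$$
Thus $|v-4Jv|\le|v|$, and $z\mapsto z-4\psi(z)$ is nonexpansive. The denoiser acts separately on three orthogonal components: the deviations $x_i-\bar x$, the mean, and $x_\circ$. It is nonexpansive on each. Finally,
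$$\|\mathsf G(x)\|^2=|\alpha|^2\sum_i|x_i-\bar x|^2+b|\psi(\bar x)|^2+x_\circ^2,$$
which vanishes only at $x=0$. ∎

Informally, the mean $\bar x$ rotates at speed $\omega$ and is damped only at rate $\omega^2$. Under rule (N), a core compares a current $x_i$ with a stale $\bar x$. On average this divides the velocity of the mean by about $1+\gamma pq\alpha$. Since $\alpha$ is not real, a fraction of order $\gamma p$ of the rotation becomes outward motion. This outweighs the damping when $\omega\ll\gamma p$.

## 6 Conclusion

In our model of locking, the version of one block decides whether Async-RED converges with a constant stepsize. The new copy can cause divergence and leads to the exact worst-case rate $t^{-2/3}$. The old copy gives the rate $1/t$ with a delay-independent stepsize. These are worst-case statements, and they do not say that trained denoisers diverge in practice. Theorem 5 uses an i.i.d. uniform order of writes, and we have not treated general computing times.

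---

# Supplementary Material

We translate so that $x^*=0$. We replace $(\mathsf G,\gamma,\nu)$ by $(\mathsf G/M,\gamma M,\nu/M)$, so that $M=1$. Then $\mathsf G$ is 1-Lipschitz, and (1) gives
$$\langle\mathsf G(x),x\rangle\ge\|\mathsf G(x)\|^2. \tag{4}$$
Let $\mathcal F_k$ be generated by the blocks and minibatches of the updates before $k$. The iterate $x^k$ is $\mathcal F_k$-measurable.

## A Memory Access with Local Locks

For both rules, we group the updates by the index $\sigma(k)$ in (O). Note that $-1\le\sigma(k)<k$. For $s\ge-1$, let
$$K_s=\{k:\sigma(k)=s\},\qquad v^s=\sum_{k\in K_s}u^k .$$
For $s\ge0$, let $\chi_s$ be the indicator that block $i_s$ reappears among the next $\lambda$ draws. It is independent of $\mathcal F_{s+1}$ and has mean $p$.

**Lemma 2.** *The updates in $K_s$ act on distinct blocks. For $s\ge0$, each block occurs in $K_s$ with conditional probability $1/b$ given $\mathcal F_s$. Each block occurs in $K_{-1}$ with probability $p$.*

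*Proof.* For $s\ge0$, the set $K_s$ has at most two elements:

1. the next update of block $i_s$, if $\chi_s=1$;
2. the update $s+\lambda$, if $\lambda<\infty$ and $i_{s+\lambda}\notin\{i_s,\dots,i_{s+\lambda-1}\}$.

Their blocks differ. Given $\mathcal F_s$, a fixed block occurs in the first way with probability $p/b$, and in the second with probability $q^\lambda/b$. These probabilities add up to $1/b$. The set $K_{-1}$ consists of the first occurrences of blocks among the first $\lambda$ draws. ∎

Call update $k$ *pending* at time $s\ge0$ if $\sigma(k)<s\le k$. Let $r^s$ be the sum of the pending vectors $u^k$. For $\eta>0$, define
$$z^s=x^s-\gamma r^s,\qquad V_s=\|z^s\|^2+\eta\|r^s\|^2 .$$
These quantities depend on future draws. The next inequality holds for every realization.

**Lemma 3.** *Under either rule, with constant stepsize $\gamma$,*
$$V_{s+1}\le V_s-2\gamma\langle v^s,x^s\rangle+(2\gamma^2+\eta)\|v^s\|^2+(\gamma^2-\eta)\|u^s\|^2. \tag{5}$$
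*If $\gamma^2+\eta\le2\gamma$, then $\mathbb EV_0\le R_0^2+(\gamma^2+\eta)\nu^2/w$, with $\nu=0$ in the batch case.*

*Proof.* A pending update has $\pi(k)<s\le k$, so it is the first update of its block from time $s$ on. Pending updates therefore act on distinct blocks.

Update $s$ is pending at time $s$. Passing to time $s+1$ removes it and adds $K_s$. Hence $r^{s+1}=r^s-u^s+v^s$, and $r^s-u^s$ is orthogonal to both $u^s$ and $v^s$. This gives
$$z^{s+1}=z^s-\gamma v^s,\qquad \|r^{s+1}\|^2=\|r^s\|^2-\|u^s\|^2+\|v^s\|^2,\qquad \langle v^s,r^s\rangle=\langle v^s,u^s\rangle .$$
Consequently,
$$\|z^{s+1}\|^2=\|z^s\|^2-2\gamma\langle v^s,x^s\rangle+2\gamma^2\langle v^s,u^s\rangle+\gamma^2\|v^s\|^2 .$$
The inequality $2\langle v^s,u^s\rangle\le\|v^s\|^2+\|u^s\|^2$ now gives (5).

Next, $r^0=v^{-1}$, and all updates in $K_{-1}$ read $x^0$. By Lemma 2,
$$\mathbb EV_0\le\|x^0\|^2-2\gamma p\langle\mathsf G(x^0),x^0\rangle+(\gamma^2+\eta)\,p\,\big(\|\mathsf G(x^0)\|^2+\nu^2/w\big).$$
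The second claim follows from (4). ∎

## B Proof of Analysis

### B.1 Proof of Theorem 1

Use (3) with $b=2$ and $x^0_1=x^0_2=x^0_\circ=1$. Each update of block 1 multiplies $x_\circ$ by $1-\gamma$. This proves both claims for $\gamma>2$.

Assume now that $h=\gamma/2\le1$. Take either the nonlinear example or a constant $\omega\le1/4000$. By Lemma 1, $\psi$ is $1/2000$-Lipschitz.

Let $\bar x_k$ be the mean of $x^k$, and let $d_k=(x^k_1-x^k_2)/2$. Let $\xi_k=1$ if $i_k=1$, and $\xi_k=-1$ otherwise. Let $u_k\in\mathbb C$ be the complex entry of $u^k$ in block $i_k$, with $u_{-1}=0$. The mean of $\tilde x^k$ is $\bar x_k+h\Delta_ku_{k-1}$. Therefore
$$u_k=\alpha\xi_kd_k+e_k,\qquad e_k=-\alpha h\Delta_ku_{k-1}+\psi(\bar x_k+h\Delta_ku_{k-1}), \tag{6}$$
$$\bar x_{k+1}=\bar x_k-hu_k,\qquad d_{k+1}=(1-h\alpha)d_k-h\xi_ke_k .$$

**Step 1: an invariant region.** Put $Q_k=|\psi(\bar x_k)|$. We claim that, for all $k$,
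$$|\alpha d_k|\le8Q_k,\qquad |u_{k-1}|\le11Q_k. \tag{7}$$
This holds for $k=0$. If it holds for $k$, then
$$|e_k|\le Q_k+11\big(|\alpha|+\tfrac1{2000}\big)Q_k\le2Q_k .$$
Hence $|u_k|\le10Q_k$ and $Q_{k+1}\ge(1-h/200)Q_k$. Since $|1-h\alpha|\le1-h/40$, we obtain
$$|\alpha d_{k+1}|\le\big(8-\tfrac h5+2h|\alpha|\big)Q_k\le\big(8-\tfrac h{20}\big)Q_k\le8Q_{k+1}.$$
Also $|u_k|\le10Q_k\le11Q_{k+1}$, which completes the induction.

Write $\omega_k$ for the value of $\omega$ at $\bar x_k$. Then $Q_k\le2\omega_k|\bar x_k|$, so $|\bar x_{k+1}-\bar x_k|\le|\bar x_k|/200$. In particular, $\bar x_k\ne0$.

**Step 2: outward drift.** All constants in $O(\cdot)$ are absolute. Set
$$c=\frac{\alpha h}{2},\qquad y_k=\bar x_k+\frac{hc}{1+c}\,u_{k-1}.$$
Then
$$y_{k+1}-y_k=-\frac{h}{1+c}\,(u_k+cu_{k-1}).$$
By (7), we have $|y_k-\bar x_k|\le2\omega_k|\bar x_k|$ and $|y_{k+1}-y_k|\le22\,\omega_k|\bar x_k|$.

Given $\mathcal F_k$, the sign $\xi_k$ has mean zero. For $k\ge1$, the delay $\Delta_k$ has conditional mean $1/2$; for $k=0$ it multiplies $u_{-1}=0$. On the disc $|z|\le2|\bar x_k|$ we have $\omega\le2\omega_k$, so $\psi$ is $4\omega_k$-Lipschitz there. Equations (6) and (7) therefore give
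$$\mathbb E[u_k+cu_{k-1}\mid\mathcal F_k]=\psi(\bar x_k)+O(\omega_k^2|\bar x_k|)=\big(-\mathrm i\omega_k+O(\omega_k^2)\big)\bar x_k .$$
We have $\log|1+\zeta|=\operatorname{Re}\zeta+O(|\zeta|^2)$ for $|\zeta|\le1/2$. We also have
$$\operatorname{Re}\frac{\mathrm i}{1+c}=\frac{\operatorname{Im}c}{|1+c|^2}\ge\frac h{50}.$$
Thus there is an absolute constant $C$ such that
$$\mathbb E\big[\log|y_{k+1}|-\log|y_k|\ \big|\ \mathcal F_k\big]\ge\omega_k\Big(\frac{h^2}{50}-C\omega_k\Big). \tag{8}$$

**Step 3: part (b).** Choose a constant $\omega\le1/4000$ with $C\omega\le h^2/100$. The increments of $\log|y_k|$ are bounded, and their conditional means are at least $\omega h^2/100$. The strong law for bounded martingale differences gives $\liminf k^{-1}\log|y_k|>0$ almost surely. Since $\|\mathsf G(x^k)\|\ge\omega|\bar x_k|$, part (b) follows.

**Step 4: part (a).** The nonlinear example does not depend on $\gamma$. Choose $\delta>0$ such that $C\omega(\delta)\le h^2/50$. Fix $k_0$, and let $T$ be the first $k\ge k_0$ with $|\bar x_k|>\delta$.

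By (8), the process $\log|y_{k\wedge T}|$, $k\ge k_0$, is a submartingale. It is bounded above, because $y_{k_0}$ takes finitely many values and each step changes $|\bar x_k|$ by a bounded factor. It therefore has a finite limit almost surely. Consequently, the event $\{T=\infty,\ \bar x_k\to0\}$ has probability zero.

Taking the union over $k_0$ gives $\mathbb P(\bar x_k\to0)=0$. Finally, $\|\mathsf G(x)\|\ge\omega(|\bar x|)|\bar x|$, and the right side is positive and increasing for $|\bar x|>0$. Hence $\mathbb P(\mathsf G(x^k)\to0)=0$ as well. ∎

### B.2 Proof of Theorem 2

Fix $s\ge0$. Under rule (N), an update of the first kind in the proof of Lemma 2 reads $x^{s+1}$. An update of the second kind reads $x^s$. Hence $v^s=\hat v^s+e^s$, where
$$\hat v^s=\sum_{k\in K_s}\mathsf P_{i_k}\mathsf G(x^s),\qquad e^s=\chi_s\mathsf P_{i_s}\big(\mathsf G(x^{s+1})-\mathsf G(x^s)\big),\qquad \|e^s\|\le\chi_s\gamma\|u^s\| .$$
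By Lemma 2,
$$\mathbb E[\hat v^s\mid\mathcal F_s]=\frac{\mathsf G(x^s)}b,\qquad \mathbb E[\|\hat v^s\|^2\mid\mathcal F_s]=\frac{\|\mathsf G(x^s)\|^2}b .$$
Since $\chi_s$ is independent of $\mathcal F_{s+1}$, Young's inequality gives
$$2\gamma\,\mathbb E|\langle e^s,x^s\rangle|\le2\gamma^2p\,\mathbb E\big[\|u^s\|\,\|\mathsf P_{i_s}x^s\|\big]\le\frac\gamma8\mathbb E\|u^s\|^2+\frac{8\gamma^3p^2}{b}\mathbb E\|x^s\|^2 .$$

Apply (5) with $\eta=\gamma/4$ and $\gamma\le1/16$. Use $2\gamma^2+\eta\le3\gamma/8$ and $\|v^s\|^2\le2\|\hat v^s\|^2+2\gamma^2\|u^s\|^2$. The total coefficient of $\mathbb E\|u^s\|^2$ is at most
$$\gamma^2-\frac\gamma4+\frac{3\gamma^3}4+\frac\gamma8\le0.$$
Together with (4), this yields
$$\mathbb EV_{s+1}\le\mathbb EV_s-\frac\gamma b\,\mathbb E\langle\mathsf G(x^s),x^s\rangle+\frac{8\gamma^3p^2}{b}\,\mathbb E\|x^s\|^2. \tag{9}$$
Moreover, $\mathbb EV_0\le R_0^2$ by Lemma 3, and $\|x^s\|^2\le2\|z^s\|^2+2\gamma^2\|r^s\|^2\le2V_s$.

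For (a), the stepsize satisfies $16\gamma^3p^2t/b\le1/2$. Hence $\mathbb EV_s\le e^{1/2}R_0^2$ for $s\le t$. Summing (9) and using (4) gives
$$\frac\gamma b\sum_{s<t}\mathbb E\|\mathsf G(x^s)\|^2\le\big(1+\tfrac12e^{1/2}\big)R_0^2\le2R_0^2 .$$
Substituting the value of $\gamma$ proves (a).

For (b), we have $8\gamma^2p^2\le1/(2\kappa)$. Summing (9) gives $\sum_s\mathbb E\|x^s\|^2\le2b\kappa R_0^2/\gamma$, which proves the claim. ∎

### B.3 Proof of Theorem 3

Use the linear example, and write $\epsilon=6\omega^2-\mathrm i\omega$, so that $|\epsilon|\le1.1\,\omega$. By scaling, we may take $x_i^0=1$ for all $i$ and $x^0_\circ=0$. Then $R_0^2=b$.

Define $\bar x_k$ and $u_k\in\mathbb C$ as in B.1. Put $h_k=\gamma_k/b\le2/b$ and $m_k=\mathbb E\bar x_k$. By Jensen's inequality,
$$\mathbb E\|x^k\|^2\ge\|\mathbb Ex^k\|^2\ge R_0^2|m_k|^2,\qquad \mathbb E\|\mathsf G(x^k)\|^2\ge R_0^2\,\omega^2|m_k|^2. \tag{10}$$

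**Step 1: an exact recursion for the mean.** The active block is read in its current state, so
$$u_k=\alpha(x^k_{i_k}-\bar x_k)+\epsilon\bar x_k-(\alpha-\epsilon)\sum_{j=1}^{\Delta_k}h_{k-j}u_{k-j}.$$
The first term has mean zero. For $1\le j\le\min\{\lambda,k\}$, the event $\Delta_k\ge j$ means that $i_k\notin\{i_{k-j},\dots,i_{k-1}\}$. Its conditional probability given $\mathcal F_{k-j+1}$ is $q^j$, and $u_{k-j}$ is $\mathcal F_{k-j+1}$-measurable. Therefore
$$\mathbb Eu_k=\epsilon m_k-(\alpha-\epsilon)\sum_jq^jh_{k-j}\,\mathbb Eu_{k-j},\qquad m_{k+1}=m_k-h_k\mathbb Eu_k. \tag{11}$$
Here and below, $j$ runs from $1$ to $\min\{\lambda,k\}$. Set $H_k=\sum_jq^jh_{k-j}$, and note that $H_k\le2$.

**Step 2: growth of the mean.** We prove by induction that $m_k\neq0$ and that $\rho_k=\mathbb Eu_k/(\epsilon m_k)$ satisfies $|\rho_k-1|\le1/4$. We have $\rho_0=1$.

Suppose the claim holds for all $l<k$. Then $m_{l+1}=m_l(1-h_l\epsilon\rho_l)$, with $|h_l\epsilon\rho_l|\le4\omega/b$. Hence $m_k\ne0$ and
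$$|m_{k-j}/m_k-1|\le(1+8\omega/b)^j-1 .$$
Summing two geometric series gives
$$\sum_jq^jh_{k-j}\,|m_{k-j}/m_k-1|\le2\Big(\frac1{1-8\omega}-1\Big)\le32\,\omega .$$
Divide (11) by $\epsilon m_k$, and use $|\alpha-\epsilon|\le0.08$ and $|\rho_{k-j}|\le5/4$. This yields
$$\Big|\rho_k-1+\alpha\sum_jq^jh_{k-j}\rho_{k-j}\Big|\le\tfrac52|\epsilon|+3.2\,\omega\le6\omega. \tag{12}$$
Thus $|\rho_k-1|\le\frac52|\alpha|+6\omega\le1/4$, which completes the induction.

We have $\operatorname{Im}(\alpha\rho_l)\ge1/20-|\alpha|/4\ge1/40$ for every $l$. So (12) also gives $\operatorname{Im}\rho_k\le-H_k/40+6\omega$. Now use the inequality $\log|1-\zeta|\ge-\operatorname{Re}\zeta-|\zeta|^2$, valid for $|\zeta|\le1/2$, with $\zeta=h_k\epsilon\rho_k$. Since
$$\operatorname{Re}(\epsilon\rho_k)=6\omega^2\operatorname{Re}\rho_k+\omega\operatorname{Im}\rho_k,\qquad |\zeta|^2\le2h_k\omega^2,$$
we obtain
$$\log\frac{|m_{k+1}|}{|m_k|}\ge h_k\,\omega\Big(\frac{H_k}{40}-16\,\omega\Big). \tag{13}$$

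**Step 3: arbitrary nonincreasing stepsizes.** By (13), the first $b$ updates lower $\log|m_k|$ by at most $32\omega^2\le0.001$. For $k\ge b$, monotonicity of the stepsizes and $1-q^b\ge1/2$ give
$$H_k\ge h_k(b-1)\big(1-q^{\min\{\lambda,k\}}\big)\ge p\gamma_k/4 .$$
For these $k$, it follows that
$$\log\frac{|m_{k+1}|}{|m_k|}\ge\frac{\gamma_k\omega}{b}\Big(\frac{p\gamma_k}{160}-16\,\omega\Big)\ge-\theta,\qquad \theta=\frac1b\min\Big\{32\,\omega^2,\ \frac{10240\,\omega^3}{p}\Big\}. \tag{14}$$
The first entry of the minimum uses $\gamma_k\le2$. The second comes from minimizing the quadratic in $\gamma_k$. Hence $|m_k|\ge e^{-0.001-k\theta}$ for all $k$.

For (a), take
$$\omega=\tfrac1{200}\max\{(b/t)^{1/2},(pb/t)^{1/3}\}.$$
Then $t\theta\le0.002$, so $|m_k|^2\ge0.99$ for $k\le t$. The claim follows from (10).

For (b), take $\omega=(6\kappa)^{-1/2}$. Then $\langle\mathsf G(x),x\rangle\ge6\omega^2\|x\|^2$, so the problem has condition number $\kappa$. We have $\sum_k|m_k|^2\ge0.99/(2\theta)$, and $1/\theta$ is at least an absolute multiple of $b(\kappa+p\kappa^{3/2})$. The bound follows from (10). Finally, a constant stepsize $\gamma\ge1100/(p\sqrt\kappa)$ exceeds $2560\,\omega/p$. The middle expression in (14) is then a positive constant, so $|m_k|$ grows exponentially. ∎

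### B.4 Proof of Theorem 4

Write $u^k=\mathsf P_{i_k}\mathsf G(x^k)+e^k$. The error $e^k$ is supported on block $i_k$ and satisfies
$$\|e^k\|\le\gamma\sum_{j=1}^{\min\{\lambda,k\}}\|u^{k-j}\| .$$
Fix $N\le t$. Let $S$, $U$, $E$ and $X$ be the sums over $k<N$ of $\mathbb E\|\mathsf G(x^k)\|^2$, $\mathbb E\|u^k\|^2$, $\mathbb E\|e^k\|^2$ and $\mathbb E\|x^k\|^2$, respectively.

Cauchy–Schwarz gives $E\le\gamma^2\lambda^2U$. Independence of $i_k$ and $x^k$ gives $U\le2S/b+2E$. Since $\gamma\lambda\le1/8$, we conclude that $U\le3S/b$.

Expand $\|x^{k+1}\|^2$ and sum over $k<N$. Use (4), the identity $\langle e^k,x^k\rangle=\langle e^k,\mathsf P_{i_k}x^k\rangle$, and $\mathbb E\|\mathsf P_{i_k}x^k\|^2=\mathbb E\|x^k\|^2/b$. This gives
$$\mathbb E\|x^N\|^2\le R_0^2-\frac{2\gamma}bS+\gamma^2U+2\gamma\sqrt{EX/b}\le R_0^2-\frac\gamma bS+\frac{6\gamma^3\lambda^2}{b}X .$$
The last step uses $3\gamma\le1/2$ and $2\sqrt3\,\gamma\lambda\sqrt{SX}\le S/2+6\gamma^2\lambda^2X$.

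Because $12\gamma^3\lambda^2t\le b$, induction on $N$ gives $\mathbb E\|x^N\|^2\le2R_0^2$ for $N\le t$. Taking $N=t$ yields $S\le2bR_0^2/\gamma$. Substituting the value of $\gamma$ completes the proof. ∎

### B.5 Proof of Theorem 5

Under rule (O), every update in $K_s$ reads $x^s$. Its minibatch is independent of $\mathcal F_s$ and of all the blocks. For $s\ge0$, Lemma 2 gives
$$\mathbb E[v^s\mid\mathcal F_s]=\frac{\mathsf G(x^s)}b,\qquad \mathbb E[\|v^s\|^2\mid\mathcal F_s]\le\frac{\|\mathsf G(x^s)\|^2+\nu^2/w}{b}.$$
Take $\eta=\gamma^2$, and put $\bar V_s=\mathbb E[V_s\mid\mathcal F_s]$. By (4) and (5),
$$\mathbb E[\bar V_{s+1}\mid\mathcal F_s]\le\bar V_s-\frac{\gamma(2-3\gamma)}{b}\langle\mathsf G(x^s),x^s\rangle+\frac{3\gamma^2\nu^2}{bw}. \tag{15}$$
Lemma 3 gives $\mathbb E\bar V_0\le R_0^2+2\gamma^2\nu^2/w$. Summing (15) and using (4) proves the residual bound. Using $\langle\mathsf G(x),x\rangle\ge\|x\|^2/\kappa$ instead, with $\nu=0$ and $\gamma=1/3$, proves the bound $3b\kappa R_0^2$.

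It remains to prove convergence of the iterates when $\nu=0$. The residual bound gives $\sum_s\mathbb E\|\mathsf G(x^s)\|^2<\infty$, so $\mathsf G(x^s)\to0$ almost surely. By (15), $\bar V_s$ is a nonnegative supermartingale and hence converges. The iterates are bounded, because $\|x^s\|^2\le2\bar V_s$.

For each block, consider the last time before $s$ at which it was drawn, and let $j_s$ be the smallest of these times. Then $j_s\to\infty$ almost surely. Every update pending at time $s$ reads some $x^j$ with $j_s\le j<s$. Hence
$$\|r^s\|^2\le b\max_{j_s\le j<s}\|\mathsf G(x^j)\|^2 .$$
The right side is $\mathcal F_s$-measurable and tends to zero. Therefore $\bar V_s-\|x^s\|^2\to0$, and $\|x^s-x^*\|$ converges almost surely.

We finish with the usual quasi-Fejér argument [18]. The preceding conclusion holds for any choice of $x^*\in\operatorname{zer}(\mathsf G)$. Almost surely, it holds simultaneously on a countable dense subset of $\operatorname{zer}(\mathsf G)$, and hence on the whole set. The bounded sequence $x^s$ has a cluster point, which is a zero of $\mathsf G$. The distance from $x^s$ to this point converges, and its limit must be zero. ∎
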